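# Class Diversity in Pre-training without Learning the Last Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how pre-training on one classification task with $k$ classes and $n$ examples helps a downstream task. Zhao, Chen and Du proved a transfer rate of order $n^{-1/2}$ when the classes are diverse. For any representation class of complexity $D$, any input distribution and class diversity $\nu$, we give a procedure whose pre-training error is
$$O\!\left(\frac{D+k\,e^{-c\sqrt{\log(k/D)}}}{\nu n}\right)\qquad\text{when }D\le k\le n .$$
Its guarantee remains nontrivial when $n$ is polynomially smaller than $k$. A lower bound shows that the factor $e^{-c\sqrt{\log k}}$ is best possible for linear probes, up to the constant $c$. Cross-entropy minimization cannot attain this rate: with $r$-dimensional representations, its error can be of order $kr/(\nu n)$. The main tool is a dimension-free test that compares two representations without recovering the last layer.

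## 1 INTRODUCTION

Predicting a masked word is a single classification problem with a very large number $k$ of classes. After training, the last linear layer is discarded, and the $r$-dimensional representation beneath it is reused on a task with $k'$ classes and only $m$ examples.

Zhao, Chen and Du (2023) explained the benefit through the diversity $\nu$ of the class vectors in the last layer. In the normalization of Section 3, for a centered last layer, the leading terms of their cross-entropy bound (their Theorem 4.4) are
$$\frac{\log n}{\nu}\Big(G_n(\mathcal H)+\sqrt{k/n}\Big)+\frac{(k')^{3/2}}{\sqrt m},\tag{1}$$
where $G_n(\mathcal H)$ is the Gaussian complexity of the representation class. Localized analyses give faster rates by bounding the excess risk of the entire pre-training model. For a representation class of complexity $D$, that route leads to a pre-training error of $\widetilde O((D+kr)/(\nu n))$.

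The term $kr$ pays for a layer that is thrown away. We ask how much of this cost is necessary, and make three contributions.

First, we replace $kr$ by $k\,e^{-c\sqrt{\log(k/D)}}$, with no assumption on the input distribution. Our bound also covers $n\ll k$, where most classes never appear in the sample.

Second, we prove lower bounds for both terms of the new rate. For $D\le\sqrt k$, fixed small $\epsilon$ and large $k$, the worst-case number of examples needed to bring the pre-training error below $\epsilon/\nu$ is
$$n=k^{\,1-\Theta(1/\log(1/\epsilon))}.$$

Third, we show that cross-entropy minimization does pay $kr$. No sharper analysis of that algorithm can therefore give our result.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, describes the procedure and treats two examples. Section 5 lists limitations and open questions. The proofs are in Appendix A.

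## 2 RELATED WORK

The closest work is Zhao, Chen and Du (2023), whose model we use. It builds on the task diversity theory of Du et al. (2021) and Tripuraneni et al. (2020). From these papers we also take the comparison of representations through a Schur complement. Fast rates for nonlinear representations appear in Du et al. (2021), Watkins et al. (2023) and Zhang et al. (2024), and for a multi-class source task in Shimizu (2026). These bounds involve the complexity of the whole source model, including its heads. Wang (2026) studies token prediction mainly at the population level.

Multi-task learning with few examples per task is best understood for linear representations (Duchi et al., 2022; Aliakbarpour et al., 2024). Cai, Chakraborty and Kpotufe (2026) give sharp subspace rates, using Gaussian inputs for classification. We allow arbitrary inputs and nonlinear representations, and the resulting rate has a different form.

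The class vectors are incidental parameters in the sense of Neyman and Scott (1948). Our proofs borrow several known ideas:

- selection by pairwise tests (Birgé, 1983);
- higher-order bias correction (Robins et al., 2008; Bonhomme et al., 2024);
- polynomial approximation paired with moment matching (Lepski et al., 1999; Wu and Yang, 2016);
- multiplying independent estimates to cancel noise, as in Duchi et al. (2022);
- non-identifiability of mixtures from small groups of samples (Vandermeulen and Scott, 2019).

Kong and Valiant (2018) obtained a sublinear sample size of a similar shape for estimating the residual variance in linear regression.

## 3 PRELIMINARIES

### 3.1 Notations and Setup

We write $\operatorname{avg}_s$ for the average over $s\in[k]$, and $\log_+=\max\{\log,0\}$. Unmarked norms are Euclidean, Hilbert or operator norms. Fix $B\ge1$. Unless stated otherwise, the positive constants $c,C$ depend only on $B$ and may change between occurrences. We assume the usual measurability of suprema and minimizers.

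Let $\mathcal H$ be a class of maps from a space $\mathcal X$ to the unit ball of $\mathbb R^r$. We observe $n$ pre-training examples and $m$ downstream examples, all independent. Inputs in both tasks follow an arbitrary unknown distribution $\mu$.

**Assumption 3.1 (Shared multinomial logistic model).** There are $h^*\in\mathcal H$ and vectors $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_{k'}$ of norm at most $B$, with $\beta_{k'}=0$, such that
$$P^{\rm p}(y=s\mid x)\propto e^{\alpha_s^\top h^*(x)},\qquad P^{\rm d}(y=s\mid x)\propto e^{\beta_s^\top h^*(x)}.$$

Zhao, Chen and Du bound the Euclidean norm of the whole logit vector by a constant. Here each logit may be of constant size.

Pre-training produces a representation $\hat h$, which is then frozen. A *linear head* consists of vectors $w_1,\dots,w_{k'}$ with $w_{k'}=0$. It predicts with the logits $w_s^\top\hat h(x)$, truncated to $[-B,B]$. Its *transfer risk* is its excess downstream cross-entropy, that is, the $\mu$-average of the KL divergence between the true and predicted label distributions.

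### 3.2 Class Diversity

**Assumption 3.2 (Diversity).** With $\bar\alpha=\operatorname{avg}_s\alpha_s$, there is $\nu>0$ such that
$$\operatorname{Cov}(\alpha):=\operatorname{avg}_s(\alpha_s-\bar\alpha)(\alpha_s-\bar\alpha)^\top\succeq\nu I.$$

This forces $r<k$ and $\nu\le B^2$. Centering is natural because adding one vector to every $\alpha_s$ leaves the labels unchanged.

Zhao, Chen and Du set $\alpha_k=0$ and use $\tilde\nu=\lambda_{\min}(\sum_s\alpha_s\alpha_s^\top)$. If $\bar\alpha=0$, we may take $\nu=\tilde\nu/k$. In general, we may take $\nu$ to be $\tilde\nu$ times the least eigenvalue of the Hessian of their log-partition function at zero. Their Lemma 4.5 absorbs a least Hessian eigenvalue of this kind into its constant.

### 3.3 Model Complexities

**Definition 3.3.** Fix a failure probability $\delta$ and a finite set $\mathcal N\subset\mathcal H$ chosen independently of the sample. An integer $D$ is *admissible* if
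$$D\ge\log|\mathcal N|+n\min_{h\in\mathcal N}\mathbb E_\mu\|h-h^*\|^2+r+\log(1/\delta).$$

For a finite class, take $\mathcal N=\mathcal H$. We also use the Gaussian complexity
$$G_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\xi_i^\top h(x_i),\qquad \xi_i\sim N(0,I_r).$$
The cost of the classes will be measured by
$$\Psi_c(n,k,D)=\min\Big\{1,\frac kn\Big\}\exp\Big(-\frac{cL}{\sqrt L+\log_+(k/n)}\Big),\qquad L=\log\Big(e+\frac kD\Big).$$
For $n\ge k$, this equals $(k/n)e^{-c\sqrt L}$.

## 4 MAIN RESULTS

### 4.1 Main Theorem

**Theorem 4.1.** Suppose Assumptions 3.1 and 3.2 hold and $D$ is admissible. With probability at least $1-\delta$, the procedure of Section 4.3 returns $\hat h\in\mathcal H$ and a linear head with transfer risk at most
$$\frac C\nu\Big(\frac Dn+\Psi_c(n,k,D)\Big)+C\,\frac{rk'\log(e+m/\nu)+\log(1/\delta)}m.\tag{2}$$
On the same event there is a matrix $T$ with $\|T\|\le C/\sqrt\nu$ and
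$$\big\|\mathbb E_\mu(h^*-T\hat h)(h^*-T\hat h)^\top\big\|\le\frac C\nu\Big(\frac Dn+\Psi_c(n,k,D)\Big).\tag{3}$$

We call the first term of (2) the *pre-training error*. To see the sublinear regime, suppose $\sqrt L\ge(2/c)\log(1/\epsilon)$. Then $\Psi_c\le\epsilon$ as soon as
$$n\ge k\,(D/k)^{c/(2\log(1/\epsilon))}.$$

The theorem also improves (1) when only the Gaussian complexity is known.

**Corollary 4.2.** Fix $\delta$. Suppose we have $2n$ pre-training examples and a positive bound $G\ge G_n(\mathcal H)$. Then the conclusions of Theorem 4.1 hold with $D=O(nG+r)$, with constants that may depend on $\delta$. In particular, the pre-training error is $O(\nu^{-1}(G+k/n))$.

### 4.2 Lower Bounds

The next result allows the learner to output any representation, inside or outside $\mathcal H$, and to enlarge its dimension by any fixed factor. It applies to every linear head, so it holds for every $m$.

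**Theorem 4.3.** Fix an integer $J\ge1$, on which constants may now depend. In each case below there is a class $\mathcal H$ with the following property. For every procedure that maps the pre-training sample to some $\hat h:\mathcal X\to\mathbb R^{Jr}$, there is an instance of Assumptions 3.1 and 3.2 with $k'=2$ on which, with probability at least $1/2$, every linear head has transfer risk at least $\Delta$.

**(a)** Let $k\ge C$ and $n\ge1$. For a suitable $r=O(\sqrt{\log k})$, one can take $\nu=1/(16r)$, $|\mathcal H|\le10J$ and
$$\Delta=\frac c\nu\,\Psi_C(n,k,1).$$

**(b)** Let $k\ge2r$, $\nu\le1/(2r)$ and $D\ge Cr$. One can take $\log|\mathcal H|\le D$ and
$$\Delta=c\min\Big\{1,\frac D{\nu n}\Big\}.$$

If $D\le\sqrt k$, then $\Psi_c(n,k,D)\le\Psi_{c/2}(n,k,1)$. In this range, a bound valid for all $r$ and $\nu$ can improve our pre-training error only in its constants, including the one in the exponent. If $D\ge k$, the term $D/n$ dominates and part (b) matches it.

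**Proposition 4.4 (Cross-entropy minimization is suboptimal).** Let $r\ge C$, $k\ge2r$, $\nu\le1/(2r)$ and $n\ge kr^2$. Consider minimizing the empirical pre-training cross-entropy over $h\in\mathcal H$ and class vectors of norm at most $B$. There is an instance with $|\mathcal H|=2$ on which, with probability at least $1/2$, every linear head on the resulting representation has transfer risk at least
$$c\min\{1,kr/(\nu n)\}.$$

On this instance, for fixed $\delta$, Theorem 4.1 gives pre-training error $O(ke^{-c\sqrt{\log(k/r)}}/(\nu n))$.

### 4.3 How Can a Representation Be Tested without Its Last Layer?

For a function $g$, consider the $k$ numbers $\int g(x)\log P^{\rm p}(s\mid x)\,d\mu(x)$. Their variance across classes is
$$z^\top\operatorname{Cov}(\alpha)z,\qquad z=\int gh^*d\mu .$$
Let $g$ be a normalized residual from regressing one candidate $h'$ on another candidate $h$. This variance is nearly zero if $h$ is the truth. If $h'$ is the truth, it is at least of order $\nu$ times the regression error. Comparing two candidates therefore reduces to estimating one scalar.

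**Proposition 4.5.** There are $c,C>0$ with the following property. Let $D\ge1$ be an integer and let $\tau\ge D/n+\Psi_c(n,k,D)$. Let $\phi$ be a known map into a Euclidean unit ball of any dimension. Suppose $P(y=s\mid x)\propto e^{\alpha_s^\top\phi(x)}$, where $\sum_s\alpha_s=0$ and $\|\alpha_s\|\le3B$. Let $g$ be a known function with $\int g^2d\mu\le1$ and $|g|\le\tau^{-1/2}$, and put
$$\theta_s=\int g\,\alpha_s^\top\phi\,d\mu,\qquad V=\operatorname{avg}_s\theta_s^2 .$$
From a $\operatorname{Poisson}(n/4)$ number of examples one can compute $\hat V$ such that, with probability at least $1-Ce^{-D}$,
$$|\hat V-V|\le V/2+C\tau .$$

Here is the idea when $n\ge k$. A pilot estimates the $\theta_s$ to accuracy about $\sqrt{k/n}$, whatever the dimension. A correction of degree $q$ reduces the bias by a factor $e^{-cq}$ and multiplies the variance by $e^{O(q^2)}$. Averaging over the classes absorbs this variance up to $q\asymp\sqrt L$.

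**The procedure.** Put $D'=C_3D$ and $\tau=C_4(D'/n+\Psi_c(n,k,D'))$, where $C_3,C_4$ are large integer constants.

1. For each ordered pair $(h,h')\in\mathcal N^2$, let $\psi=(h,h')$. Let $\hat\Gamma$ be $\tau I$ plus the empirical second moment of $\psi$ on the first $\lfloor n/2\rfloor$ examples. In block notation, put $T=\hat\Gamma_{21}\hat\Gamma_{11}^{-1}$. Let $\mathcal E$ be the top eigenvalue of $\hat\Gamma_{22}-T\hat\Gamma_{12}$, with unit eigenvector $v$. Set
$$\omega=(-T^\top v,v),\qquad g=\omega^\top\psi/\sqrt{2\mathcal E}.$$
2. Take a $\operatorname{Poisson}(n/4)$ number of the remaining examples. Compute $\hat V(h,h')$ by Proposition 4.5, using $\phi=\psi/\sqrt2$, $g$, $D'$ and $\tau$. If too few examples remain, output anything.
3. Return $\hat h\in\arg\min_{h\in\mathcal N}\max_{h'\in\mathcal N}\hat V(h,h')$.
4. Minimize the empirical downstream cross-entropy over linear heads with $\|w_s\|\le C/\sqrt\nu$.

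Steps 1–3 do not use $\nu$.

### 4.4 Linear Subspace Representation

Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and let $h(x)=U^\top x$ with $U\in\mathbb R^{d\times r}$ having orthonormal columns. These matrices have an $n^{-1/2}$-net in operator norm of size at most $(3\sqrt n)^{dr}$. Hence $D=O(dr\log(en)+\log(1/\delta))$ is admissible. For $n\ge k$ the transfer risk is
$$\widetilde O\Big(\frac{dr}{\nu n}+\frac{rk'}m\Big)+O\Big(\frac{ke^{-c\sqrt L}}{\nu n}\Big).$$
No lower bound on the input covariance is needed.

### 4.5 Deep Neural Network Representation

Consider tanh networks with $K$ layers and $p$ weights, on inputs with $\|x\|_\infty\le1$. Suppose every weight row has $\ell_1$ norm at most $M\ge1$, and the final linear map has $\|W_K\|_{\infty\to2}\le1$.

By induction over the layers, two such networks whose weights differ by at most $\eta$ have outputs within $KpM^K\eta$. Choose one network from each occupied cell of a grid with mesh $(KpM^K\sqrt n)^{-1}$. This makes $D=O(pK\log(2Mpn)+\log(1/\delta))$ admissible, so the bound of Section 4.4 holds with $pK$ in place of $dr$.

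## 5 CONCLUSION AND FUTURE WORK

Diverse classes make it possible to learn a transferable representation from far fewer examples than are needed to learn the last layer. The number of classes still has an unavoidable cost, described by $\Psi$.

**Future work.** Our results concern cross-entropy with linear heads, and do not cover the general Lipschitz losses that Zhao, Chen and Du also treat. The procedure searches a net and is not computationally efficient. Its constants deteriorate quickly with $B$, and bounded logits imply comparable class frequencies.

Theorem 4.3(a) uses a particular pair $(r,\nu)$. The sharp dependence of the class term on $r$ and $\nu$ remains open, as does the range $D=k^{1-o(1)}$ below $k$. The lower bounds do not cover nonlinear heads or fine-tuning.

## A TECHNICAL PROOFS

### A.1 Proofs for Section 4.1

We prove Theorem 4.1 from Proposition 4.5. If $D'>n/11$, then (3) holds with $T=0$. Otherwise, Step 2 runs out of examples with probability at most $e^{-n/11}\le e^{-D'}$.

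**Pre-training with the truth in the net.** Let $h_0\in\mathcal N$ be closest to $h^*$ in $L^2(\mu)$. First suppose the data follow the law $P_0$ in which $h_0$ replaces $h^*$.

Fix a pair $(h,h')$ and put $\Gamma=\mathbb E\psi\psi^\top+\tau I$. For unit vectors $v_1,v_2$, the variable $(v_1^\top\psi)(v_2^\top\Gamma^{-1/2}\psi)$ is bounded by $2/\sqrt\tau$ and has second moment at most $2$. Apply Bernstein's inequality on two $1/4$-nets of size at most $9^{2r}$. Since $r\le D'$, with probability at least $1-e^{-D'}$,
$$\|(\hat\Gamma-\Gamma)\Gamma^{-1/2}\|\le C\Big(\sqrt{\frac{D'}n}+\frac{D'}{n\sqrt\tau}\Big)\le\frac{\sqrt\tau}2,\tag{4}$$
provided $C_4$ is large. As $\Gamma\succeq\tau I$, this implies $\Gamma\preceq2\hat\Gamma$.

By construction, $\hat\Gamma\omega=(0,\mathcal Ev)$ and $\omega^\top\hat\Gamma\omega=\mathcal E$. Hence $\omega^\top\Gamma\omega\le2\mathcal E$ and $\tau\|\omega\|^2\le\mathcal E$. These give $\int g^2d\mu\le1$ and $|g|\le\tau^{-1/2}$. Also $\int g\psi\,d\mu=(\Gamma-\tau I)\omega/\sqrt{2\mathcal E}$, so (4) yields
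$$\Big\|\int g\psi\,d\mu-\big(0,\sqrt{\mathcal E/2}\;v\big)\Big\|\le2\sqrt\tau.\tag{5}$$

If $h$ or $h'$ equals $h_0$, Proposition 4.5 applies conditionally on the first half of the sample. Its class vectors are $\sqrt2(\alpha_s-\bar\alpha)$, placed in the block of $h_0$. Its target is $V=z^\top\operatorname{Cov}(\alpha)z$ with $z=\int gh_0\,d\mu$. With probability at least $1-C|\mathcal N|e^{-D'}$, both (4) and the proposition hold for all such pairs.

When $h=h_0$, (5) gives $V\le4B^2\tau$. By the selection rule,
$$\hat V(\hat h,h_0)\le\max_{h'}\hat V(h_0,h')\le C\tau .$$
For the pair $(\hat h,h_0)$ we therefore have $\nu\|z\|^2\le V\le C\tau$, and (5) gives $\mathcal E\le C\tau/\nu$. For any unit vector $v'$, evaluate $\Gamma\preceq2\hat\Gamma$ at $(-T^\top v',v')$ to obtain
$$\mathbb E_\mu\big(v'^\top(h_0-T\hat h)\big)^2+\tau\|T^\top v'\|^2\le2\mathcal E\le C\tau/\nu.\tag{6}$$

**Returning to the true law.** For one example, the log-likelihood ratio between the true law $P$ and $P_0$ is at most $2B\|h^*(x)-h_0(x)\|\le4B$ in absolute value. Their $\chi^2$ divergence is thus at most $C\,\mathbb E\|h^*-h_0\|^2\le CD/n$. By Cauchy–Schwarz on the product space,
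$$P\big(\text{(6) fails}\big)^2\le e^{CD}\cdot C|\mathcal N|e^{-C_3D}\le\delta^2/4$$
for large $C_3$.

Since $\mathbb E\|h^*-h_0\|^2\le\tau$, inequality (6) gives $\|T\|\le C/\sqrt\nu$ and bounds the left side of (3) by $C\tau/\nu$. Replacing $D$ by $C_3D$ decreases $L$ by at most a constant factor. This proves (3) with a smaller $c$.

**Downstream learning.** Condition on $\hat h$ and on this event. For a head $w$, let $f_w(x,y)$ be the logarithm of the true label probability divided by the predicted one. The transfer risk is $\mathbb Ef_w$.

On $[-B,B]^{k'}$, the Hessian of log-sum-exp is at most $(e^{2B}/k')I$. Truncation moves each logit closer to its true value. The feasible head $w^0_s=T^\top\beta_s$ therefore satisfies
$$\mathbb Ef_{w^0}\le\frac C{k'}\sum_{s=1}^{k'}\mathbb E\big(\beta_s^\top(h^*-T\hat h)\big)^2\le C\tau/\nu .$$

Since $|f_w|\le4B$ and $\mathbb Ee^{-f_w}=1$,
$$\mathbb Ef_w=\mathbb E(f_w+e^{-f_w}-1)\ge c\,\mathbb Ef_w^2 .$$
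Moreover, $f_w$ is $2$-Lipschitz in $w$ for the norm $\max_s\|w_s\|$. The feasible heads have a $1/m$-net of size at most $(1+Cm/\sqrt\nu)^{rk'}$. Bernstein's inequality on this net shows that, with probability at least $1-\delta/2$, every feasible $w$ satisfies
$$|\hat{\mathbb E}f_w-\mathbb Ef_w|\le\tfrac12\mathbb Ef_w+\varrho,\qquad\varrho=C\,\frac{rk'\log(e+m/\nu)+\log(1/\delta)}m .$$
The empirical minimizer thus has risk at most $3\mathbb Ef_{w^0}+4\varrho$, which proves (2). ∎

**Proof of Corollary 4.2.** Set aside $n$ inputs, with empirical $L^2$ norm $\|\cdot\|_n$ and empirical Gaussian complexity $\hat G_n$. Let $\mathcal N$ be a maximal $\sqrt G$-separated subset of $\mathcal H$ in this norm. Sudakov's inequality gives $\hat G_n\ge c\sqrt{G\log|\mathcal N|/n}$.

The contraction inequality of Maurer (2016) states that, for $1$-Lipschitz functions $f_i$ and independent uniform signs,
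$$\mathbb E\sup_h\sum_i\sigma_if_i(h(x_i))\le\sqrt2\,\mathbb E\sup_h\sum_{i,j}\sigma_{ij}h_j(x_i).$$
The map $z\mapsto\|z-h^*(x_i)\|^2$ is $4$-Lipschitz on the unit ball, and Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. Symmetrization therefore gives
$$\mathbb E\sup_h\big(\mathbb E_\mu\|h-h^*\|^2-\|h-h^*\|_n^2\big)\le CG .$$
This supremum and $\hat G_n$ are nonnegative. By Markov's inequality, both are $O(G/\delta)$ with probability at least $1-\delta/2$. On that event $D=O(nG+r)$ is admissible. Apply Theorem 4.1 to the other $n$ examples, with failure probability $\delta/2$. ∎

### A.2 Proofs for Section 4.2

For binary logits in $[-B,B]$, the KL divergence is at least $c$ times their squared difference. We use this in all three proofs.

**Proof of Theorem 4.3(a).** Put $N=n/k$, $\Lambda=\max\{1,1/N\}$, $L=\log(e+k)$ and
$$r=\Big\lceil\frac{4L}{\sqrt L+\log\Lambda}\Big\rceil,\qquad M=10Jr,\qquad p=\min\Big\{1,\frac{(10k)^{-1/r}}{5N}\Big\}.$$

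*The class.* Let $\Theta$ be the cyclic group of $M$ equally spaced angles, and let $\mathcal X=\Theta\cup\{*\}$. With $b=1/5$, define
$$z_\vartheta(x)=1+b^2-2b\cos(\vartheta-x),\qquad \mathsf a(\vartheta)=\Big(\sqrt{2b^j/j}\,(\cos j\vartheta,\sin j\vartheta)\Big)_{j\ge1}.$$
The series for $\log|1-be^{it}|^2$ gives $\langle\mathsf a(\vartheta),\mathsf a(x)\rangle=-\log z_\vartheta(x)$. In particular, $\|\mathsf a(\vartheta)\|^2=-2\log(1-b)<1/2$.

Let $O$ be one of the $10J$ cosets of the subgroup of order $r$. For $\vartheta\in O$, put
$$v_\vartheta=(\mathsf a(\vartheta),e_\vartheta/\sqrt2)\in\ell^2\oplus\mathbb R^O .$$
These $r$ vectors have norm at most $1$ and Gram matrix at least $I/2$. Identify their span isometrically with $\mathbb R^r$. Let $h_O(x)$ be the projection of $(-\mathsf a(x),0)$ onto this span, and let $h_O(*)=0$. Then $\|h_O\|\le1$ and
$$v_\vartheta^\top h_O(x)=\log z_\vartheta(x)\in[-\tfrac12,\tfrac12]\qquad(\vartheta\in O,\ x\in\Theta).$$
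Let $\mathcal H$ consist of the maps $h_O$.

*The prior.* Draw $\vartheta_0$ uniformly from $\Theta$ and let $O$ be its coset. Set $h^*=h_O$ and $\beta_1=v_{\vartheta_0}$. For $s\le k/2$, let $\alpha_s=v_{\vartheta_s}$, with the $\vartheta_s$ independent and uniform in $O$. Set the other $\alpha_s$ to zero.

For large $k$, with probability at least $0.9$, each element of $O$ is used at least $k/(4r)$ times. Then $\operatorname{avg}_s\alpha_s\alpha_s^\top\succeq I/(8r)$. At least half of the $\alpha_s$ vanish, so Cauchy–Schwarz gives $\bar\alpha\bar\alpha^\top\preceq\frac12\operatorname{avg}_s\alpha_s\alpha_s^\top$. Hence $\operatorname{Cov}(\alpha)\succeq I/(16r)$.

Put $Q(*)=1$ and $Q(x)=p/M$ on $\Theta$. Take $\mu(x)\propto Q(x)\sum_se^{\alpha_s^\top h^*(x)}$, so that $\mu(x)\ge cp/M$ on $\Theta$.

*The data hide the coset.* Give the learner independent Poisson counts for the pairs $(x,s)$, with means $4NQ(x)e^{\alpha_s^\top h^*(x)}$. Their total has mean at least $4n$, so it is at least $n$ with probability at least $0.8$. In that case, the first $n$ points in random order form a pre-training sample, on which we run the procedure. Otherwise set $\hat h=0$.

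For $s\le k/2$, the total count on $\Theta$ has mean $\lambda=4Np(1+b^2)$, whatever $\vartheta_s$ is. The probability of a count vector with total $j$ is therefore a trigonometric polynomial in $\vartheta_s$ of degree at most $j$. If $j<r$, its average over $O$ does not depend on $O$.

Changing $O$ thus changes the law of one class's counts by at most $P(\operatorname{Poisson}(\lambda)\ge r)\le\lambda^r$ in total variation. Classes are independent given $O$, and $k\lambda^r\le0.1$. So the joint law of $\vartheta_0$ and the counts is within $0.1$ of a law under which they are independent and $\vartheta_0$ is uniform.

*No representation serves most tasks.* The matrix $(-\log z_\vartheta(x))_{x,\vartheta\in\Theta}$ is symmetric and circulant. Its eigenvalues are
$$M\sum_{j\equiv l\ (\mathrm{mod}\ M),\ j\ne0}\frac{b^{|j|}}{|j|}\ge b^M,\qquad l=1,\dots,M .$$
At most $Jr=M/10$ of its columns lie at distance less than $b^M/\sqrt M$ from a given subspace of dimension at most $Jr$. Otherwise, some unit combination of these columns would project to zero on the subspace and have norm less than $b^M$.

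Apply this to the span of the coordinates of $\hat h$ on $\Theta$. With probability at least $0.8$, every linear function of $\hat h$ misses $\log z_{\vartheta_0}$ by at least $b^M/M$ at some point. Truncation preserves this lower bound, because the target lies in $[-1/2,1/2]$. Every head then has risk at least $cpb^{2M}/M^3\ge pe^{-Cr}$.

Subtract the probabilities of too few points and of insufficient diversity. Some fixed instance with $\nu=1/(16r)$ then has this risk with probability at least $1/2$.

Finally, $\log(10k)\le2L$ gives $(10k)^{-1/r}\ge e^{-(\sqrt L+\log\Lambda)/2}$. If $\log\Lambda\ge\sqrt L$, then $p\ge1/5$. Otherwise $r\ge\sqrt L$ and $p\ge\frac15\min\{1,1/N\}e^{-r}$. In both cases, $pe^{-Cr}\ge(c/\nu)\Psi_{C'}(n,k,1)$ for a large constant $C'$. ∎

**Proof of Theorem 4.3(b).** Use each of the $2r$ vectors $\pm\sqrt{2r\nu}\,e_j$ for $\lfloor k/(2r)\rfloor$ classes, and zero for the remaining classes. Then $\nu I\preceq\operatorname{Cov}(\alpha)\preceq2\nu I$. If $\|h^*(x)\|=\epsilon\le1$, the Lipschitz property of the exponential on $[-1,1]$ gives
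$$\chi^2\big(P^{\rm p}(\cdot\mid x)\,\|\,\mathrm{Unif}[k]\big)\le C\nu\epsilon^2.\tag{7}$$

Let $\mu$ be uniform on $[D]$. Take $\beta_1=e_1$ and $h_\sigma(x)=\epsilon\sigma_xe_1$, with $\sigma$ uniform in $\{\pm1\}^D$. By (7), the mutual information between $\sigma$ and the sample is at most $Cn\nu\epsilon^2$.

A head with risk below $c\epsilon^2$ must have sign $\sigma_x$ at $99\%$ of the points. By Sauer's lemma, the heads on a fixed $\hat h$ produce at most $(eD/(Jr))^{Jr}$ sign patterns. For $D\ge Cr$, at most $2^{D/5}$ vectors lie within Hamming distance $D/100$ of these patterns. Fano's inequality for lists bounds the probability that $\sigma$ is among them by
$$\frac{Cn\nu\epsilon^2+\log2}{0.8D\log2}.$$
This is at most $1/2$ when $\epsilon^2=c\min\{1,D/(\nu n)\}$. ∎

**Proof of Proposition 4.4.** Keep the class vectors and $\beta_1$ from part (b). Let $x=(\sigma,z)$, where $\sigma$ is a uniform sign and $z$ is independent and uniform on $\{\pm e_1,\dots,\pm e_r\}$. Take $h^*(x)=\epsilon\sigma e_1$ and $h'(x)=z$. Every head on $h'$ has risk at least $c\epsilon^2$.

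Cross-entropy minimization maximizes the gain $\sum_i\log(k\hat P(y_i\mid x_i))$. Let $n_\sigma$ be the number of examples with sign $\sigma$, and let $\hat p_\sigma$ be their empirical label law. Any model built on $h^*$ has gain at most
$$\sum_\sigma n_\sigma\mathrm{KL}(\hat p_\sigma\|\mathrm{Unif})\le\sum_\sigma n_\sigma\chi^2(\hat p_\sigma\|\mathrm{Unif}).$$
By (7), the right side has mean at most $2k+Cn\nu\epsilon^2$. With probability at least $0.9$, it is at most ten times this.

For $h'$, let $S_s=\sum_{i:y_i=s}z_i$. Use the class vectors $tS_s/\|S_s\|$, with $t\le1$ and $0/0=0$. Since $e^w\le1+w+w^2$ on $[-1,1]$, their gain is at least
$$t\sum_s\|S_s\|-t\Big\|\sum_iz_i\Big\|-t^2\Big\|\sum_iz_iz_i^\top\Big\|.$$

Put $N=n/k\ge r^2$. We have $\mathbb E\|S_s\|^2\ge cN$ and $\mathbb E\|S_s\|^4\le CN^2$, so Hölder's inequality gives $\mathbb E\|S_s\|\ge c\sqrt N$. By the Efron–Stein inequality, $\sum_s\|S_s\|$ has variance $O(n)$. Also $\mathbb E\|\sum_iz_i\|^2=n$. A Chernoff bound gives $\|\sum_iz_iz_i^\top\|\le2n/r$, except with probability $re^{-n/(3r)}$.

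For large $r$, and hence large $k$, the gain is therefore at least $ctk\sqrt N-2t^2n/r$ with probability at least $0.7$. The choice $t=cr/(4\sqrt N)\le1$ makes it at least $c^2kr/8$. Take $\epsilon^2=c'\min\{1,kr/(\nu n)\}$ with $c'$ small. For large $r$, the minimizer then selects $h'$ with probability at least $1/2$. ∎

### A.3 Proofs for Section 4.3

We prove Proposition 4.5. Put $N=n/k$, $\Lambda=\max\{1,1/N\}$, $A=3B$, $\kappa=e^{4A}$ and
$$Z=\operatorname{avg}_se^{\alpha_s^\top\phi},\qquad\rho_s=e^{\alpha_s^\top\phi}/Z\in[e^{-2A},e^{2A}],\qquad d\gamma=|g|\,d\mu .$$
Write $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm, and $\Pi$ for the projection of $\mathbb R^k$ onto vectors with zero sum.

A *batch of rate $t$* is a $\operatorname{Poisson}(tk)$ number of examples. Its class-$s$ inputs form a Poisson process of intensity $t\rho_s\mu$, independently across $s$. Split the data at random into three independent batches of rate $N/12$.

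#### Three tools

The first lemma uses the constructions of Hsu and Sabato (2016) and Devroye et al. (2016).

**Lemma A.1.** Let $\pi$ be a finite measure. Let $F$ take values in a separable Hilbert space, with $\int\|F\|^2d\pi\le\sigma^2$ for a known $\sigma$. From a Poisson process of intensity $t\pi$ one can compute $\hat m$, a nonnegative combination of values of $F$, such that for all integers $j\ge1$,
$$P\Big(\big\|\hat m-\textstyle\int F\,d\pi\big\|^2>C\sigma^2j/t\Big)\le2e^{-j}.$$

*Proof.* For each $j$, split the process at random into $8j$ pieces. Each piece gives an unbiased estimate $(8j/t)\sum F(x)$, with mean squared error at most $\varrho_j^2/4$, where $\varrho_j^2=32j\sigma^2/t$. By Chebyshev's and Hoeffding's inequalities, more than half of these estimates have error at most $\varrho_j$, except with probability $e^{-j}$.

Let $\hat m_j$ be an estimate within $2\varrho_j$ of more than half of the estimates, or zero if there is none. On the preceding event its error is at most $3\varrho_j$. Output $\hat m_j$ for the least $j$ such that $\|\hat m_j-\hat m_i\|\le6\varrho_i$ for all $i\ge j$. For any given $j$, the events for all $i\ge j$ hold with probability at least $1-2e^{-j}$. The output then has error at most $9\varrho_j$. ∎

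Call the sum of the absolute values of the coefficients of a linear combination its *mass*.

**Lemma A.2.** For integers $i\ge0$ and $l\ge1$, there is a polynomial $Q_{i,l}$ of degree at most $l$ and mass at most $e^{C(i+l)}$ such that
$$|(1+z)^{-i}-Q_{i,l}(z)|\le e^{Ci-cl}|z|\qquad\text{when }\kappa^{-1}\le1+z\le\kappa .$$
There is also $c_0\in(0,1]$ such that, for each $q\ge2$, some polynomial $P(z)=\sum_{j=1}^qp_jz^j$ of mass at most $e^{Cq}$ satisfies $|\log(1+z)-P(z)|\le Ce^{-c_0q}z^2$ on this interval.

*Proof.* Put $y=1-(1+z)/\kappa$ and $y_1=(1-\kappa^{-2})^{1/2}$. Then $0\le y\le y_1^2$, and $y$ has mass $1$ as a polynomial in $z$. We have
$$(1+z)^{-i-1}=\kappa^{-i-1}\sum_{j\ge0}\binom{i+j}jy^j .$$
The terms with $j\ge l$ contribute at most $y_1^l(1-y_1)^{-i-1}$. The other terms form a polynomial $T$ of mass at most $2^{i+l}$. Take $Q_{i,l}(z)=1-i\int_0^zT$ and $P(z)=\int_0^zQ_{1,q-1}$. ∎

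The third tool is the feature map
$$\Phi_l=e^{-l/2}\bigoplus_{j\ge0}\sqrt{l^j/j!}\;\phi^{\otimes j},\qquad\|\Phi_l\|\le1 .$$
Define $\|f\|_{\Phi_l}=\inf\{\|\omega\|:f=\langle\omega,\Phi_l\rangle\}$. The coefficient vector $e^{l/2}\bigoplus_jw^{\otimes j}/\sqrt{l^jj!}$ shows that
$$\|e^{w^\top\phi}\|_{\Phi_l}^2\le e^{l+\|w\|^2/l}.\tag{8}$$
Differentiating this vector in $w$ also gives $\|(w'^\top\phi)e^{w^\top\phi}\|_{\Phi_1}\le C$ when $w$ and $w'$ have bounded norms.

#### Step 1: A dimension-free pilot

Let $d_0=\min\{k,D\}$ and $a^2=\min\{1,L/N+D/n\}$. Define a norm on $\mathbb R^k$ by
$$\|z\|_*^2=\max_{|S|=d_0}\frac1{d_0}\sum_{s\in S}z_s^2\ \ge\ \operatorname{avg}_sz_s^2 .$$
Put $\Xi=(g\Phi_1,|g|\Phi_1)$ and $m_s=\int\Xi\rho_s\,d\mu$. Applied to the first batch, Lemma A.1 gives independent estimates with $\mathbb E\exp(cN\|\hat m_s-m_s\|^2)\le2$. Take a Chernoff bound and a union bound over at most $(ek/d_0)^{d_0}$ sets $S$. With probability at least $1-e^{-D}$,
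$$\big\|(\|\hat m_s-m_s\|)_s\big\|_*^2\le C(L/N+D/n).$$
Condition on the first batch and on this event.

Consider all pairs $(\hat\alpha,\hat\mu)$ in which the class vectors sum to zero and have norm at most $A$, and $\hat\mu$ is a probability measure with $\int g^2d\hat\mu\le1$. Define $\hat Z$ and $\hat\rho_s$ from $\hat\alpha$. Choose a pair that minimizes, to within $a$, the norm $\|\cdot\|_*$ of the vector $(\|\int\Xi\hat\rho_s\,d\hat\mu-\hat m_s\|)_s$. Put
$$e_s=\Big\|\int\Xi\hat\rho_s\,d\hat\mu-m_s\Big\|,\qquad\bar e=\operatorname{avg}_se_s,\qquad\epsilon_s=e_s+\bar e .$$
The true pair is a candidate, and always $e_s\le C$. Therefore $\|\epsilon\|_*\le Ca$.

Define
$$\Delta_s=(\alpha_s-\hat\alpha_s)^\top\phi,\qquad\zeta=\log(Z/\hat Z),\qquad\eta_s=\log(\rho_s/\hat\rho_s)=\Delta_s-\zeta,$$
and let $u_s=e^{\eta_s}-1$ and $v=e^\zeta-1$. Both $1+u_s$ and $1+v$ lie in $[\kappa^{-1},\kappa]$. Finally, put
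$$\hat\theta_s=\int g\,\hat\alpha_s^\top\phi\,d\hat\mu,\qquad b_s=\int g\eta_s\,d\mu+\int g\,\hat\alpha_s^\top\phi\,d\mu-\hat\theta_s .$$
Since $\hat\theta_s+b_s=\theta_s-\int g\zeta\,d\mu$, we have $\theta=\Pi(\hat\theta+b)=\hat\theta+\Pi b$.

**Lemma A.3.** For every $s$,
$$\|u_s\|_\gamma^2+\|v\|_\gamma^2+\Big|\int gu_s\,d\mu\Big|+\Big|\int g\,\hat\alpha_s^\top\phi\,d\mu-\hat\theta_s\Big|+|b_s|\le C\epsilon_s .$$

*Proof.* Both $\rho_s$ and $\hat\rho_s$ average to $1$ over $s$. Hence $\|\int\Xi\,d(\hat\mu-\mu)\|\le\bar e$, which bounds the fourth term. Together with the definition of $e_s$, it also gives
$$\Big|\int g_*f(\rho_s-\hat\rho_s)\,d\mu\Big|\le e_s\|f\|_{\Phi_1}+\bar e\,\|f\hat\rho_s\|_{\Phi_1},\qquad g_*\in\{g,|g|\}.\tag{9}$$

Take $f=\hat Z\Delta_s$, so that $f\hat\rho_s=\Delta_se^{\hat\alpha_s^\top\phi}$. Both feature norms are at most $C$, and therefore
$$c\|\eta_s\|_\gamma^2\le\int\hat Z(\rho_s-\hat\rho_s)\eta_s\,d\gamma\le C\epsilon_s-\int\hat Z(\rho_s-\hat\rho_s)\zeta\,d\gamma.\tag{10}$$
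The last integral averages to zero over $s$. Centering gives $\zeta=-\operatorname{avg}_s\eta_s$, so
$$\|\zeta\|_\gamma^2\le\operatorname{avg}_s\|\eta_s\|_\gamma^2\le C\bar e .$$
For a single $s$, the last integral in (10) has absolute value at most $C\|\eta_s\|_\gamma\|\zeta\|_\gamma$. It follows that $\|\eta_s\|_\gamma^2\le C\epsilon_s$. This bounds the first two terms.

Next take $f=1/\hat\rho_s=\hat Ze^{-\hat\alpha_s^\top\phi}$ in (9). This bounds $|\int gu_s\,d\mu|$. The bound on $b_s$ follows from $|\eta_s-u_s|\le Cu_s^2$. ∎

#### Step 2: The degree of the correction

Put
$$q=\Big\lfloor\frac{c_1L}{\sqrt L+\log\Lambda}\Big\rfloor,$$
where $c_1\in(0,1/20]$ will be chosen small. We prove the proposition with $c=c_0c_1$, so that
$$\tau\ge D/n+\min\{1,1/N\}\,e^{-c_0(q+1)}.\tag{11}$$

Suppose first that $q<2$. Then either $N\le1$ or $L\le4/c_1^2$, and in both cases $a^2\le C\tau$. Lemma A.3 gives $\|\hat\theta-\theta\|^2\le Ck\tau$. The estimate $\hat V=\|\hat\theta\|^2/k$ works, because
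$$\big|\|x\|^2-\|y\|^2\big|\le\tfrac14\|y\|^2+5\|x-y\|^2.\tag{12}$$

From now on $q\ge2$. Then $L\ge4/c_1^2$ and $D\le k$, and the definitions give
$$q(q+\log\Lambda)\le c_1L,\qquad \frac Dk\le2e^{-L},\qquad\frac1N\le\Lambda a^2,\qquad a^2\le2L\min\Big\{1,\frac1N\Big\}.\tag{13}$$
Call a class *good* unless it is one of the $D$ classes with the largest $\epsilon_s$. Good classes have $\epsilon_s\le Ca$. The other classes satisfy $\sum\epsilon_s^2\le CDa^2$.

We will choose large constants $C_0,C_1,C_2$ in this order, and then $c_1$. No unnamed constant in Steps 3 and 4 depends on $c_1$.

#### Step 3: A smoothing operator

Put $l=C_1q$, with $C_1$ an integer, and $\lambda=ae^{-C_2q}$. Let $\Phi$ be the feature map $\Phi_l$ built from
$$\tilde\phi=(\phi,A^{-1}\log\hat Z)/\sqrt2,$$
which also has norm at most $1$. Let $\Sigma=\int\Phi\otimes\Phi\,d\gamma$.

Apply Lemma A.1 in Hilbert–Schmidt norm to $|g|\,\Phi\otimes\Phi$, using all inputs of the second batch. It gives $\hat\Sigma\succeq0$ such that, with probability at least $1-2e^{-D}$,
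$$\|\hat\Sigma-\Sigma\|\le C\sqrt{D/n}\le Ca\,e^{-L/2}\sqrt\Lambda\le\lambda .$$
The last step follows from (13) when $c_1$ is small. Condition on the second batch and on this event.

Define $S\omega=\langle\omega,\Phi\rangle\in L^2(\gamma)$, so that $S^*S=\Sigma$. Put $W=(\hat\Sigma+\lambda I)^{-1}$ and $\mathcal K=SWS^*$. Since $\Sigma\preceq\hat\Sigma+\lambda I$, we have $\|SW^{1/2}\|\le1$. Also $(I-\mathcal K)S=SW(\hat\Sigma+\lambda I-\Sigma)$. Hence
$$\|\mathcal K\|\le1,\qquad\|SW\|\le\lambda^{-1/2},\qquad\|(I-\mathcal K)S\|\le2\sqrt\lambda.\tag{14}$$

Fix a good class $s$ and write $u=u_s$. Recall that $1+u=e^{\Delta_s}/(1+v)$. For $1\le j\le q$, put
$$f_j=\sum_{i=0}^j\binom ji(-1)^{j-i}e^{i\Delta_s}Q_{i,l}(v).$$
Lemma A.2 gives $|u^j-f_j|\le e^{Cq-cl}|v|$.

Expand the powers of $v=\operatorname{avg}_{s'}e^{\alpha_{s'}^\top\phi-\log\hat Z}-1$. This writes $f_j$ as a combination, of mass at most $e^{Cl}$, of functions $e^{w^\top\tilde\phi}$ with $\|w\|\le Cl$. By (8), $\|f_j\|_\Phi\le e^{Cl}$. Lemma A.3 and (14) now give
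$$\|(I-\mathcal K)u^j\|_\gamma\le Ce^{Cq-cl}\sqrt a+2\sqrt\lambda\,e^{Cl}\le e^{-C_0q}\sqrt a .$$
For any given $C_0$, the last inequality holds after choosing $C_1$ and then $C_2$ large enough.

Define $F_0=1$ and $F_j=\mathcal K(uF_{j-1})$. Then
$$F_j-u^j=\mathcal K\big(u(F_{j-1}-u^{j-1})\big)-(I-\mathcal K)u^j .$$
Since $|u|\le\kappa$, induction yields
$$\|F_j-u^j\|_\gamma\le q\kappa^qe^{-C_0q}\sqrt a\qquad(0\le j\le q).\tag{15}$$

#### Step 4: Correcting the pilot

Split the third batch into $4q+2$ batches of equal rate $t\asymp N/q$. This step uses $2q+1$ of them. Relabeling a batch uniformly at random gives each class an independent Poisson process of intensity $t\mu$.

For each class $s$, let $U_0$ be $1/t$ times the counting measure of one such relabeled process. For $1\le j\le q$, use one fresh labeled batch and one fresh relabeled batch to form
$$U_j=\frac1t\sum_{x\text{ labeled }s}\frac{\delta_x}{\hat\rho_s(x)}-\frac1t\sum_{x\text{ relabeled }s}\delta_x .$$
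These measures are independent across $j$ and $s$. For $j\ge1$ and bounded Hilbert-valued $F$, the Poisson mean and variance formulas give
$$\mathbb E\int F\,dU_j=\int Fu_s\,d\mu,\qquad\mathbb E\Big\|\int F\,dU_j-\int Fu_s\,d\mu\Big\|^2\le\frac Ct\int\|F\|^2d\mu.\tag{16}$$

Starting from $\hat F_0=1$, compute
$$\hat F_j(x)=\Big\langle\Phi(x),\,W\!\int\Phi\,|g|\,\hat F_{j-1}\,dU_j\Big\rangle,\qquad\hat I_j=\int g\hat F_{j-1}\,dU_j,$$
and, with the coefficients $p_j$ of Lemma A.2,
$$R_s=\sum_{j=1}^qp_j\hat I_j+\int g\,\hat\alpha_s^\top\phi\,dU_0-\hat\theta_s .$$
We bound the bias and second moment of $R_s$ for a good class.

*Bias.* Independence and (16) give $\mathbb E\hat F_j=F_j$ and $\mathbb E\hat I_j=\int guF_{j-1}\,d\mu$. By Lemmas A.2 and A.3 and by (15),
$$|\mathbb ER_s-b_s|\le Ce^{-c_0q}\|u\|_\gamma^2+\sum_j|p_j|\,\|u\|_\gamma\|F_{j-1}-u^{j-1}\|_\gamma\le Ce^{-c_0q}a,\tag{17}$$
provided $C_0$ is large.

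*Second moment.* Let $G=\tau^{-1/2}$, which bounds $|g|$. By (11) and (13), $G\le C\sqrt L\,e^q/a$ and $1/t\le Cq\Lambda a^2$. Thus, for $H=L\Lambda e^{Cq}$,
$$\frac1t\le Ha^2,\qquad\frac1{t\lambda}\le Ha,\qquad\frac Gt\le Ha,\qquad\frac G{t\lambda}\le H .$$
Using (14), (16), Lemma A.3 and $\int g^2d\mu\le1$, we get
$$\mathbb E\|\hat F_1\|_\gamma^2\le\|u\|_\gamma^2+\frac C{t\lambda}\le CHa,\qquad\mathbb E\hat I_1^2\le Ca^2+\frac Ct\le CHa^2 .$$
For $j\ge2$, condition on $\hat F_{j-1}$ and use $g^2d\mu\le G\,d\gamma$:
$$\mathbb E\|\hat F_j\|_\gamma^2\le\Big(\kappa^2+\frac{CG}{t\lambda}\Big)\mathbb E\|\hat F_{j-1}\|_\gamma^2,\qquad\mathbb E\hat I_j^2\le\Big(\|u\|_\gamma^2+\frac{CG}t\Big)\mathbb E\|\hat F_{j-1}\|_\gamma^2 .$$
Hence $\mathbb E\hat I_j^2\le(CH)^ja^2$. By Lemma A.3, the remaining part of $R_s$ has second moment at most $Ca^2+C/t$.

Now use (13) and $q\log L\le c_1\sqrt L\log L\le c_1L$. For small $c_1$,
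$$\mathbb ER_s^2\le(L\Lambda e^{Cq})^qa^2\le e^{Cc_1L}a^2\le e^{L/20}a^2.\tag{18}$$
This is the last condition on $c_1$, which is now fixed.

#### Step 5: Combining the classes

Truncate every $R_s$ to $[-M,M]$, where $M=e^{L/10}a$, and call the resulting vector $\bar R$. For a good class, (18) shows that truncation changes the mean by at most $\mathbb ER_s^2/M\le e^{-L/20}a\le e^{-q}a$.

If $N\ge1$, then $L\le Cq^2$. If $N<1$, then $a=1$. In both cases, (11) and (13) give
$$a^2e^{-2c_0q}\le C\tau,\qquad M^2\sqrt{D/k}\le2e^{-3L/10}a^2\le C\tau.\tag{19}$$

Put $\vartheta=\Pi(\hat\theta+\mathbb E\bar R)$. Use (17) for the good classes, and use $|\bar R_s|\le M$ and Lemma A.3 for the others. This gives
$$\|\vartheta-\theta\|^2\le\|\mathbb E\bar R-b\|^2\le Cka^2e^{-2c_0q}+CDM^2\le Ck\tau.\tag{20}$$

Compute an independent copy $\bar R'$ from the remaining $2q+1$ batches, and define
$$\hat V=\frac1k\big\langle\Pi(\hat\theta+\bar R),\,\Pi(\hat\theta+\bar R')\big\rangle .$$
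With $\xi=\bar R-\mathbb E\bar R$ and $\xi'=\bar R'-\mathbb E\bar R'$, we have
$$k\hat V=\|\vartheta\|^2+\langle\vartheta,\xi+\xi'\rangle+\langle\xi,\Pi\xi'\rangle .$$
The $2k$ coordinates of $\xi$ and $\xi'$ are independent, centered and bounded by $2M$. Apply Hoeffding's inequality to the second term, and to the third term conditionally on $\xi'$. With probability at least $1-4e^{-D}$,
$$\big|k\hat V-\|\vartheta\|^2\big|\le CM\sqrt D\,\|\vartheta\|+CM^2\sqrt{kD}\le\tfrac18\|\vartheta\|^2+Ck\tau,$$
where the last step uses (19). Together with (12), (20) and $kV=\|\theta\|^2$, this gives $|\hat V-V|\le V/2+C\tau$. The failure probabilities of Steps 1, 3 and 5 sum to at most $7e^{-D}$. ∎
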